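# Optimal Transport of Moving Swarms to Equilibrium Measures, and the Kakeya Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Monge problem of bringing a moving swarm in $\mathbb R^n$ to rest in a prescribed formation at a prescribed time $T$. The initial measure has finite second moment and its position marginal has a density. The velocities are otherwise arbitrary, so the measure may be singular. We call $T$ exceptional if existence or uniqueness of the optimal map fails for some equilibrium target. For the double integrator with $n\le3$, we prove that at most countably many horizons are exceptional. The same holds for fully actuated linear systems of order $k$ with $(k-1)(n-1)\le2$, if the dynamics and the quadratic cost do not depend on position. Our other results concern the double integrator with minimum energy cost. For $n=2,3$, compact supports and a bounded position density, the map depends Hölder continuously on the target at almost every horizon. For $n\ge6$, uncountably many horizons can be exceptional. Finally, the exceptional set is always Lebesgue null, in all dimensions, if and only if a form of the Kakeya conjecture holds in all dimensions. This form lies between the maximal function conjecture and the Minkowski dimension conjecture.

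*Key words:* Optimal Transport; Linear Time Invariant Systems; Singular Measures; Kakeya Sets.

## 1 Introduction

Optimal transport gives a way to steer a large population of identical control systems. The population is described by a probability measure on the state space, and the cost of sending one state to another is the value of an optimal control problem [1, 5, 13, 19]. A basic question is whether the *Monge problem* is well posed, that is, whether there is exactly one optimal rule assigning a destination to each initial state.

For linear systems with quadratic costs, the known results [5, 13, 19] reduce the problem to Brenier's theorem on the state space. They therefore require the initial measure to vanish on hypersurfaces of that space. This excludes every swarm in which velocity is a function of position. Elamvazhuthi and Jacobs [7] drew attention to singular measures in this setting. They proved well-posedness when both measures are carried by the equilibrium set and have compactly supported densities there. For a mechanical system, this means that the swarm starts and ends at rest.

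This paper keeps the equilibrium target and removes the assumption on the initial velocities. The situation arises whenever a swarm in flight is given a new formation to stop in. Well-posedness can now fail at a particular horizon $T$, because the motion can focus the swarm. The question is how many such *exceptional* horizons a single swarm can have.

Assume that the initial measure has finite second moment and that its position marginal has a density. For the double integrator with minimum energy cost in $\mathbb R^n$, we prove the following.

1. If $n\le3$, at most countably many horizons are exceptional (Theorem 3.7), and every countable set can occur. The countability extends to the systems of order $k$ and the costs of Section 2, provided $(k-1)(n-1)\le2$.
2. If $n=2,3$, the supports are compact and the position density is bounded, then at almost every horizon the optimal map is a Hölder continuous function of the target (Theorem 3.8).
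3. If $n\ge6$, uncountably many horizons can be exceptional (Theorem 3.10).
4. The exceptional set is Lebesgue null for every such swarm in every dimension if and only if the Kakeya conjecture, in the form $(\mathrm K_N)$ of Section 2, holds in every dimension (Theorem 3.11).

In particular, a dimension-free theorem of Brenier type for this problem, even at almost every horizon, would prove that all Besicovitch sets have full upper Minkowski dimension.

Several ingredients come from earlier work. Transport to a measure on a linear subspace reduces to transport of a projected measure, as used by Castillon [4]. Gigli [11] characterized the measures for which Brenier's theorem holds with every target. The decomposition of a measure used in Theorem 3.7 also appears in work of Aussedat [2] on Wasserstein tangent cones. Our counterexamples adapt the idea behind Whitney's function [22] that is not constant on a connected set of critical points. To our knowledge, the four statements above are new.

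Section 2 formulates the problem and the Kakeya conjecture. Section 3 contains the results and their proofs. Section 4 gives examples showing that the hypothesis and the conclusion of Theorem 3.7 cannot be improved in the most natural ways.

## 2 Background and Motivation

We write $\mathcal P_2(\mathbb R^d)$ for the Borel probability measures with finite second moment, $F_\#\mu$ for a pushforward, and $W_1$ for the $1$-Wasserstein distance. The Lebesgue measure of a set $K$ is $|K|$, and its closed $\delta$-neighborhood is $N_\delta(K)$. A measure *charges* a set if it gives it positive mass. Constants $C$ may change from line to line.

We consider the linear time invariant systems
$$x^{(k)}=A_1\dot x+\dots+A_{k-1}x^{(k-1)}+u,\qquad x(t),u(t)\in\mathbb R^n. \tag{1}$$
The state is $\gamma=(x,\dot x,\dots,x^{(k-1)})\in\mathbb R^d$, where $d=kn$. The equilibrium set is $E=\mathbb R^n\times\{0\}$, which we identify with $\mathbb R^n$. For $T>0$, a state $z=(z_0,\dots,z_{k-1})$ and an equilibrium $y$, let
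$$c_T(z,y)=\inf\int_0^T\langle\gamma,Q\gamma\rangle+\langle u,Ru\rangle\,dt, \tag{2}$$
where the infimum is over solutions of (1) with $u\in L^2$, $\gamma(0)=z$ and $\gamma(T)=(y,0)$. As in the linear quadratic examples of [7], we assume the following throughout.

**Assumption 2.1.** The matrix $R$ is positive definite. The matrix $Q$ is positive semidefinite and vanishes on $E$.

The main example is the **double integrator with minimum energy cost**, where $k=2$, $A_1=0$, $Q=0$ and $R=I$. Writing $z=(x,v)$, we have
$$c_T(z,y)=\frac{|v|^2}{T}+\frac{12}{T^3}\Big|y-x-\frac T2v\Big|^2. \tag{3}$$

Given $\mu\in\mathcal P_2(\mathbb R^d)$ and an equilibrium measure $\nu\in\mathcal P_2(\mathbb R^n)$, the Monge problem is
$$\inf\Big\{\int c_T(z,M(z))\,d\mu(z)\ :\ M_\#\mu=\nu\Big\}. \tag{4}$$
Maps that agree $\mu$-almost everywhere are identified. The **exceptional set** $\mathcal X(\mu)$ consists of those $T>0$ for which there is a target $\nu$ such that (4) does not have exactly one minimizer. We call $\mu\in\mathcal P_2(\mathbb R^d)$ **admissible** if its position marginal, the law of $z_0$, is absolutely continuous on $\mathbb R^n$. **Our aim is to determine how large $\mathcal X(\mu)$ can be when $\mu$ is admissible.**

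The answer involves the following statement, for $N\ge2$.

**Conjecture $(\mathrm K_N)$.** Let $K\subset\mathbb R^N$ be compact. Suppose that for a set of directions of positive measure, some line with that direction meets $K$ in a set of positive length. Then $K$ has upper Minkowski dimension $N$.

This implies the usual Minkowski dimension form of the Kakeya conjecture, in which $K$ contains a unit segment in every direction. It follows from the Kakeya maximal function conjecture, applied to the indicator of $N_\delta(K)$. It holds for $N=2$ [6] and $N=3$ [21], and to our knowledge it is open in general.

Lines enter through (3). Put
$$\ell_s(x,v)=v+sx,\qquad\text{so that}\qquad x+\tfrac T2v=\tfrac1s\,\ell_s(x,v)\quad\text{for }s=2/T. \tag{5}$$
Each robot determines the line $s\mapsto(s,\ell_s(x,v))$ in $\mathbb R^{n+1}$, whose direction is $(1,x)$. An admissible swarm is thus a family of lines whose directions fill a set of positive measure, and the velocities translate these lines arbitrarily.

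We need one more notion. A map on an open subset of $\mathbb R^q$ is **d.c.** if each component is locally a difference of two convex functions. A **d.c. surface of dimension $q$** in $\mathbb R^d$ is, in some linear coordinates, the graph of a d.c. map from an open subset of $\mathbb R^q$ to $\mathbb R^{d-q}$. For $q=0$ it is a point, for $q=d-1$ a d.c. hypersurface, and for $q=d$ an open set. A convex function agrees locally with a globally Lipschitz convex function. Hence a d.c. hypersurface in $\mathbb R^n$ is covered by countably many sets of the form
$$\{(y',y_n):\ y_n+g_1(y')=g_2(y')\}, \tag{6}$$
in suitable linear coordinates, with $g_1,g_2$ convex and Lipschitz on $\mathbb R^{n-1}$.

## 3 Analysis

We begin with the known results that will be used. A map $F$ is *strictly differentiable* at $w$ if the Lipschitz constant of $F-DF(w)$ on $B(w,r)$ tends to zero with $r$. A convex function has this property wherever it is differentiable.

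**Theorem 3.1.**

(a) [12, 20] *Compositions of d.c. maps are d.c. The inverse of a bi-Lipschitz d.c. bijection between open subsets of $\mathbb R^q$ is d.c.*

(b) [24] *A d.c. map is strictly differentiable outside a countable union of d.c. hypersurfaces.*

(c) [17] *If $F$ is a real d.c. function on an open subset of $\mathbb R^2$, then $\{F(w):DF(w)=0\}$ is Lebesgue null.*

**Theorem 3.2** [10, 11]. *Let $\rho,\nu\in\mathcal P_2(\mathbb R^n)$, and suppose that $\rho$ charges no d.c. hypersurface. Then the optimal plan for the squared Euclidean cost is unique and is induced by the gradient of a convex function.*

For a function $f$ on $\mathbb R^N$ and a unit vector $e$, let $f^*_\delta(e)$ be the supremum of the averages of $|f|$ over tubes of length $1$ and radius $\delta$ parallel to $e$.

**Theorem 3.3** [23, 14]. *For $N=3$ and $p=5/2$, and for $N=4$ and some $p>3$,*
$$\|f^*_\delta\|_{L^1(S^{N-1})}\le C_\eta\,\delta^{1-N/p-\eta}\|f\|_{L^p}\qquad\text{for all }\eta>0,\ 0<\delta\le1.$$

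Our first lemma shows that every cost (2) has the structure of (3).

**Lemma 3.4.** *There are quadratic forms $r_T$, positive definite matrices $H_T$ and linear maps $P_T:\mathbb R^d\to\mathbb R^n$ such that*
$$c_T(z,y)=r_T(z)+\langle y-P_Tz,\,H_T(y-P_Tz)\rangle. \tag{7}$$
*The map $T\mapsto P_T$ is analytic on $[0,\infty)$, and $P_0z=z_0$. For small $\tau>0$, the map $(P_0,P_\tau,\dots,P_{(k-1)\tau}):\mathbb R^d\to\mathbb R^d$ is invertible.*

**Proof:** Put $\xi(t)=x(Tt)$. After multiplication by $T^{2k-1}$, the integral in (2) becomes a quadratic form on $H^k(0,1;\mathbb R^n)$. This form is polynomial in $T$ and equals $\int_0^1\langle\xi^{(k)},R\xi^{(k)}\rangle$ at $T=0$. It dominates a multiple of
$$\Big\|\xi^{(k)}-\sum_jT^{k-j}A_j\xi^{(j)}\Big\|_{L^2}^2.$$
By Gronwall's inequality, it is therefore coercive on functions with zero initial data, for every $T\ge0$.

Thus minimizers are unique and depend linearly on the boundary data. It follows that $c_T$ is a quadratic form with $c_T(0,y)>0$ for $y\ne0$. Completing the square gives (7), where $P_Tz$ is the final position of the minimizer when $\xi(1)$ is left free. This minimizer has initial data $\xi^{(j)}(0)=T^jz_j$, and is found by inverting a coercive operator that is polynomial in $T$. Hence
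$$P_Tz=\sum_{j=0}^{k-1}C_j(T)\,T^jz_j,$$
with matrices $C_j$ analytic on $[0,\infty)$.

We claim that $C_j(0)=b_jI$, with $b_0=1$ and all $b_j\ne0$. This is clear for $k=1$. Otherwise put $m=k-1$. At $T=0$, the function $w=\dot\xi$ is a polynomial of degree less than $2m$, whose derivatives of order less than $m$ vanish at $1$. With $\chi(t)=t^m(1-t)^m$, integration by parts gives
$$(-1)^m(2m)!\int_0^1w=\int_0^1w\,\chi^{(2m)}=-\sum_{i<m}(-1)^i\chi^{(2m-1-i)}(0)\,w^{(i)}(0).$$
Since $\chi^{(l)}(0)\ne0$ for $m\le l\le2m$, the claim follows.

In the variables $\zeta_j=\tau^jz_j$, the map $(P_{i\tau})_{0\le i<k}$ converges as $\tau\to0$ to $\zeta\mapsto(\sum_jb_ji^j\zeta_j)_{0\le i<k}$. This Vandermonde map is invertible. $\square$

The next lemma turns well-posedness into a question about $P_T$. Its second half adapts Gigli's converse to Brenier's theorem [11].

**Lemma 3.5.** *Let $\mu\in\mathcal P_2(\mathbb R^d)$ have no atoms. Then $T\in\mathcal X(\mu)$ if and only if $(P_T)_\#\mu$ charges a d.c. hypersurface. If $T\notin\mathcal X(\mu)$, the optimal map has the form $H_T^{-1}\nabla\varphi(P_Tz)$ with $\varphi$ convex, and it induces the only optimal plan.*

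**Proof:** After a linear change of coordinates in $\mathbb R^n$, we may take $H_T=I$. Let $\rho=(P_T)_\#\mu$. Every plan between $\mu$ and $\nu$ projects to a plan between $\rho$ and $\nu$, and every plan between $\rho$ and $\nu$ arises in this way, by disintegration. By (7), the two costs differ by a constant. Since $\mu$ has no atoms, the infimum in (4) equals the minimum over plans [18]. If $\rho$ charges no d.c. hypersurface, the assertions now follow from Theorem 3.2.

Suppose instead that $\rho$ charges a set $\Sigma$ of the form (6). Let
$$\varphi(y)=\max\{y_n+g_1(y'),\,g_2(y')\}+\tfrac12|y|^2.$$
The two functions in the maximum have different slopes in the variable $y_n$. So there are Borel selections $a,b$ of $\partial\varphi$ that differ everywhere on $\Sigma$. Put
$$\pi=\tfrac12(\mathrm{id},a)_\#\rho+\tfrac12(\mathrm{id},b)_\#\rho,$$
and let $\nu\in\mathcal P_2(\mathbb R^n)$ be its second marginal.

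By Fenchel's inequality, $\pi$ is optimal and every optimal plan is carried by the graph of $\partial\varphi$. As $\varphi$ is strictly convex, a point of this graph is determined by its second coordinate. Hence $\pi$ is the only optimal plan between $\rho$ and $\nu$.

If $M$ minimizes (4), then $(P_T,M)_\#\mu=\pi$. The map $(a+b)\circ P_T-M$ has the same property and differs from $M$ almost everywhere on $P_T^{-1}\Sigma$. So (4) has either no minimizer or at least two. $\square$

We now show that uncountably many exceptional horizons force a loss of rank at all horizons simultaneously.

**Proposition 3.6.** *Let $U\subset\mathbb R^q$ be open, with $q\ge1$, and let $\Phi:U\to\mathbb R^d$ be d.c. Let $\sigma$ be a finite measure on $U$ that charges no d.c. hypersurface. Let $G$ be the set of points $w$ where $\Phi$ is strictly differentiable and*
$$\operatorname{rank}P_TD\Phi(w)<n\qquad\text{for all }T\ge0.$$
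*If $\sigma(G)=0$, then $(P_T\Phi)_\#\sigma$ charges a d.c. hypersurface for at most countably many $T$.*

**Proof:** Let $G_T$ be the set of points where $\Phi$ is strictly differentiable and $P_TD\Phi$ has rank less than $n$. Suppose that $(P_T\Phi)_\#\sigma$ charges the set (6). We claim that $\sigma(G_T)>0$.

Put $g(y)=y_n+g_1(y')-g_2(y')$ and $F=|g\circ P_T\circ\Phi|$. The function $F$ is d.c., nonnegative, and zero on a set of positive $\sigma$-measure. By Theorem 3.1(b), both $F$ and $\Phi$ are strictly differentiable at $\sigma$-almost every zero $w$ of $F$. At such a point $DF(w)=0$, since $w$ is a minimum.

If $P_TD\Phi(w)$ were onto, we could choose $e$ that it maps to the last basis vector. Since $g_1,g_2$ are Lipschitz, this would give $F(w+te)=|t|+o(t)$, which is a contradiction. The claim follows.

If uncountably many $T$ had this property, there would be $c>0$ and a bounded sequence of distinct horizons $T_i$ with $\sigma(G_{T_i})\ge c$. The points lying in infinitely many $G_{T_i}$ then have measure at least $c$. At such a point, the $n\times n$ minors of $P_TD\Phi(w)$ are analytic in $T\in[0,\infty)$ and vanish on an infinite bounded set. They vanish identically, so $\sigma(G)\ge c$. $\square$

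We can now prove existence and uniqueness.

**Theorem 3.7.** *Consider the system (1) and the cost (2) under Assumption 2.1. Let $\mu\in\mathcal P_2(\mathbb R^d)$, and suppose that either*

(i) *$\mu$ is admissible and $(k-1)(n-1)\le2$, or*

(ii) *$\mu$ charges no Borel set of Hausdorff dimension at most $k(n-1)$.*

*Then $\mathcal X(\mu)$ is at most countable. For every other $T>0$ and every $\nu\in\mathcal P_2(\mathbb R^n)$, the Monge problem (4) has a unique solution, which induces the only optimal plan.*

**Proof:** In both cases $\mu$ has no atoms. For $q=1,\dots,d$ in turn, remove a countable union of $q$-dimensional d.c. surfaces that carries the largest possible part of the remaining mass. The maximum is attained because such unions are closed under countable union. This writes $\mu$ as a countable sum of nonzero measures, each carried by one d.c. surface and charging no d.c. surface of smaller dimension. By Lemma 3.5, it suffices to show that the projection of each summand charges a d.c. hypersurface for only countably many $T$.

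Write a summand as $\Phi_\#\sigma$, where $\Phi:U\subset\mathbb R^q\to\mathbb R^d$ is the graph parametrization of its surface. By Theorem 3.1(a), $\Phi$ maps d.c. hypersurfaces of $U$ to d.c. surfaces of dimension $q-1$. So $\sigma$ charges no d.c. hypersurface. By Proposition 3.6, it remains to prove that $\sigma(G)=0$.

For $w\in G$, the last assertion of Lemma 3.4 gives
$$q=\operatorname{rank}D\Phi(w)\le\sum_{i=0}^{k-1}\operatorname{rank}P_{i\tau}D\Phi(w)\le k(n-1). \tag{8}$$
In case (ii) we have $q>k(n-1)$, so $G$ is empty.

In case (i) we have $k(n-1)\le n+1$, so we may assume $q\le n+1$. Let $\Psi=P_0\Phi$. Since $\Psi_\#\sigma$ is absolutely continuous, it is enough to show that $|\Psi(G)|=0$. For $q<n$ this holds because $\Psi$ is locally Lipschitz. For $q=n$ it follows from the area formula.

Let $q=n+1$. Then equality holds in (8), so $D\Psi$ has rank exactly $n-1$ on $G$. Fix $w_0\in G$, and order the components of $\Psi$ so that the first $n-1$ have independent derivatives at $w_0$. Complete these by two linear functions to a map $\Lambda:U\to\mathbb R^{n+1}$ with $D\Lambda(w_0)$ invertible. By strict differentiability, $\Lambda$ is a bi-Lipschitz map from a neighborhood $U_0$ of $w_0$ onto an open set. By Theorem 3.1(a),
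$$\Psi\circ\Lambda^{-1}(a,b)=(a,F(a,b)),\qquad a\in\mathbb R^{n-1},\ b\in\mathbb R^2,$$
with $F$ a d.c. function.

For $w\in G\cap U_0$, the derivative $D\Lambda(w)$ is invertible because $\Lambda$ is bi-Lipschitz. So $\Psi\circ\Lambda^{-1}$ is differentiable at $\Lambda(w)$, with rank $n-1$. This means that $D_bF=0$ there. Theorem 3.1(c), applied to $F(a,\cdot)$, shows that the section of $\Psi(G\cap U_0)$ over each $a$ is null. This set is measurable, being a continuous image of a Borel set, so it is null by Fubini's theorem. Countably many neighborhoods $U_0$ cover $G$, which completes the proof. $\square$

**For the rest of the paper we consider the double integrator with the cost (3).** Then $P_T=\ell_s/s$ with $s=2/T$. For admissible $\mu$, the horizon $T$ is exceptional exactly when $(\ell_s)_\#\mu$ charges a d.c. hypersurface.

In dimensions two and three, the known Kakeya estimates also give stability. The last step of the proof controls the map by the duality gap, an idea used for example in [15].

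**Theorem 3.8.** *Let $n\in\{2,3\}$. There is $\beta>0$ with the following property; for $n=2$, any $\beta\in(0,1/6)$ will do. Suppose that $\mu$ has compact support and a bounded position density. Then for almost every $T>0$ there is a constant $C$ such that the optimal maps satisfy*
$$\int|M_\nu-M_{\nu'}|\,d\mu\le C\,W_1(\nu,\nu')^\beta$$
*for all targets $\nu,\nu'$ supported in the closed unit ball.*

**Proof:** For a convex $1$-Lipschitz function $\varphi$ on $\mathbb R^n$, let $O_\varphi(y,\delta)\le2$ be the diameter of $\partial\varphi(\bar B(y,\delta))$. The interior gradient bound for convex functions [9, §6.3] and two applications of Poincaré's inequality give
$$O_\varphi(y,\delta)\le C\delta^{-n-1}\inf_{a\text{ affine}}\int_{B(y,4\delta)}|\varphi-a|\le C\delta^{1-n}|D^2\varphi|(B(y,4\delta)).$$
The mass of $|D^2\varphi|\le C\Delta\varphi$ on a fixed ball is bounded independently of $\varphi$. Therefore, as in [3],
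$$\int_{B(0,L)}O_\varphi(y,\delta)\,dy\le C_L\,\delta. \tag{9}$$

Define $\omega_s(\delta)=\sup_\varphi\int O_\varphi(\ell_s(z),\delta)\,d\mu(z)$. Divide a compact interval $I\subset(0,\infty)$ into intervals $I_i$ of length at most $\delta$. Choose $s_i\in I_i$ and $\varphi_i$ attaining at least half of $\sup_{s\in I_i}\omega_s(\delta)$. For a large constant $L$, depending on $I$ and the support of $\mu$, put
$$f(s,y)=O_{\varphi_i}(y,L\delta)\qquad\text{for }s\in I_i,\ |y|\le L,$$
and $f=0$ elsewhere. By (9), $\|f\|_{L^p}\le C\delta^{1/p}$.

Let $z=(x,v)$ lie in the support of $\mu$. If $s\in I_i$ and $|y-\ell_s(z)|\le\delta$, then $f(s,y)\ge O_{\varphi_i}(\ell_{s_i}(z),\delta)$. These points $(s,y)$ are covered by boundedly many $\delta$-tubes of direction $e(x)=(1,x)/|(1,x)|$. Hence
$$\sum_i|I_i|\,O_{\varphi_i}(\ell_{s_i}(z),\delta)\le Cf^*_\delta(e(x)).$$
The law of $e(x)$ has a bounded density on the sphere. Integrating and using Theorem 3.3 with $N=n+1$, we obtain
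$$\sum_i|I_i|\sup_{s\in I_i}\omega_s(\delta)\le C_\eta\,\delta^{1-n/p-\eta}.$$
Here $p>n$. Fix $0<\alpha<1-n/p$, take $\eta$ small, multiply by $\delta^{-\alpha}$ and sum over dyadic $\delta$. Since $\omega_s$ is monotone, for almost every $s$ we get $\omega_s(\delta)\le C_s\delta^\alpha$ for all $\delta>0$.

Fix such an $s$ with $T=2/s\notin\mathcal X(\mu)$, and let $\rho=(P_T)_\#\mu$. After rescaling, $\int O_\varphi(y,\delta)\,d\rho\le C\delta^\alpha$ for every convex $1$-Lipschitz $\varphi$.

Suppose that $\rho$ is supported in $\bar B(0,L)$. Kantorovich duality for $(\rho,\nu)$ gives an $L$-Lipschitz function $\psi$ such that, with $\varphi(y)=\max_{|b|\le1}(y\cdot b-\psi(b))$, the gap
$$\Gamma(y,b)=\varphi(y)+\psi(b)-y\cdot b\ge0$$
vanishes on the optimal plan. In particular $M_\nu(z)\in\partial\varphi(P_Tz)$ almost everywhere. Both $\int\psi\,d\nu'$ and the maximum of $\int y\cdot b$ over plans between $\rho$ and $\nu'$ are $L$-Lipschitz functions of $\nu'$ for $W_1$. Thus
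$$\int\Gamma(P_Tz,M_{\nu'}(z))\,d\mu\le2L\,W_1(\nu,\nu').$$

For $|b|\le1$, $b_0\in\partial\varphi(y)$ and a unit vector $e$, we have
$$\delta\,e\cdot b-\Gamma(y,b)\le\varphi(y+\delta e)-\varphi(y)\le\delta\,e\cdot b_0+\delta\,O_\varphi(y,\delta).$$
Hence $|b-b_0|\le\Gamma(y,b)/\delta+O_\varphi(y,\delta)$, and
$$\int|M_\nu-M_{\nu'}|\,d\mu\le2L\,W_1(\nu,\nu')/\delta+C\delta^\alpha.$$
Taking $\delta=W_1(\nu,\nu')^{1/(1+\alpha)}$ gives $\beta=\alpha/(1+\alpha)$. For $n=2$, any $\alpha<1/5$ is allowed. $\square$

We turn to higher dimensions. The Morse–Sard property in Theorem 3.1(c) fails in three or more variables [22]. We exploit this by recording the last coordinate of each robot in the fine structure of its other coordinates. The following observation then supplies a hypersurface.

**Lemma 3.9.** *Let $Z\subset\mathbb R^{n-1}\times\mathbb R$ be bounded and nonempty. If $|h-h'|\le C|y-y'|^2$ for all $(y,h),(y',h')\in Z$, then $Z$ lies in a d.c. hypersurface.*

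**Proof:** The graph of $g(y)=\inf_{(y',h')\in Z}(h'+C|y-y'|^2)$ contains $Z$, and $g(y)-C|y|^2$ is finite and concave. $\square$

The next construction uses sets with restricted digits, in the spirit of [8].

**Theorem 3.10.** *For every $n\ge6$, there is a compactly supported $\mu$ with bounded position density such that $\mathcal X(\mu)$ is uncountable.*

**Proof:** It suffices to treat $n=6$, since we can add uniformly distributed coordinates with zero velocity.

Choose integers $1000=p_1<r_1<l_1<p_2<r_2<l_2<\cdots$, each a multiple of the preceding one, with ratios at least $100$ and tending to infinity. Cut $[r_j,r_{j+1})$ into *blocks of generation $j$*, each made of $p_j$ consecutive integers. For $i$ in such a block, put $\theta(i)=(i\bmod p_j)/p_j$. Call the block *spoiled* if it lies in $[l_j,l_j+r_j)$. The block containing $i$ has length $o(i)$, and the spoiled blocks have density zero. Define
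$$A=\Big\{\sum_{\theta(i)<0.55}a_i2^{-i}:a_i\in\{0,1\}\Big\},\qquad S=\Big\{\sum_je_j2^{-l_j}:e_j\in\{0,1\}\Big\}.$$
The set $A$ has Hausdorff dimension $0.55$, so $A\times A$ has dimension greater than one. By Marstrand's projection theorem [16], there is $\lambda<0$ such that $X=A+\lambda A$ has positive measure. For $x\in X^5$, choose in a Borel way $a(x),a'(x)\in A^5$ with $x=a(x)+\lambda a'(x)$.

Call $i$ *free* if its block is not spoiled and $0.57\le\theta(i)<0.99$. The free integers have density $0.42$. For $h\in[0,1)$, define $B(h)\in\mathbb R^5$ by writing the binary digits of $h$, five at a time, into the successive free binary places of the five coordinates. All other digits of $B(h)$ are zero. The $r$-th digit of $h$ is then stored in place $r/2.1+o(r)$.

Let $(x,h)$ be uniform on $X^5\times[0,1)$. Let $\mu$ be the law of the state with position $(x+B(h),h)$ and velocity $(2a'(x),0)$. Its position density is bounded. For $t\in S$ and $T=t-\lambda>0$, the map $P_T$ sends this state to $(y,h)$, where
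$$y=a(x)+t\,a'(x)+B(h).$$
We check the hypothesis of Lemma 3.9 for these points.

Expand a coordinate of $a+ta'$ without carries as $\sum_ic_i2^{-i}$. In generation $j$, only the shifts $0,l_1,\dots,l_j$ contribute, so $0\le c_i\le j+1$. If the block of $i$ is not spoiled and $\theta(i)\ge0.56$, then $c_i=0$. Indeed, subtracting one of $0,l_1,\dots,l_{j-1}$ from $i$ lowers $\theta$ by at most $0.01$. Subtracting $l_j$ either gives a negative number or preserves both the generation and $\theta$.

Now take two points $(y,h)$ and $(y',h')$, and let $h,h'$ first differ in digit $r$. Consider the coordinate and the block in which this digit is stored. Let $j$ be the generation of the block, $[i_0,i_1)$ its free places, and $i_2$ the first place after it. In this coordinate, $y-y'$ is a sum of three terms.

* The places before $i_0$ give an integer multiple of $2^{2-i_0}$, since place $i_0-1$ is empty.
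* The free places give a number of absolute value between $2^{1-i_1}$ and $2^{1-i_0}-2^{1-i_1}$.
* The later places give a number of absolute value at most $\sum_{m\ge0}(j+2+m)2^{-i_2-m}=(2j+6)2^{-i_2}\le2^{-i_1}$.

It follows that $|y-y'|\ge2^{-i_1}$. Since $i_1=r/2.1+o(r)\le r/2+C$, we get
$$|h-h'|\le2^{1-r}\le C|y-y'|^2.$$
By Lemmas 3.9 and 3.5, $\mathcal X(\mu)$ contains the uncountable set $S-\lambda$. $\square$

It is still natural to expect that $\mathcal X(\mu)$ is always null. Our last result identifies what this would require.

**Theorem 3.11.** *Consider the double integrator with the cost (3).*

(a) *If $(\mathrm K_{n+1})$ holds, then $\mathcal X(\mu)$ is Lebesgue null for every admissible $\mu$ on $\mathbb R^n\times\mathbb R^n$.*

(b) *If $(\mathrm K_N)$ fails for some $N\ge2$, then for some $n$ there is a compactly supported $\mu$ with bounded position density such that $\mathcal X(\mu)$ contains a set of positive measure.*

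*Consequently, $\mathcal X(\mu)$ is null for all $n$ and all admissible $\mu$ if and only if $(\mathrm K_N)$ holds for all $N\ge2$.*

**Proof of (a):** Let $\mu_j$ be the restriction of $\mu$ to $\bar B(0,j)$. Let $K^j$ be the set of $(s,y)\in[1/j,j]\times\mathbb R^n$ such that
$$\mu_j\{z:|\ell_s(z)-y|\le\delta\}\ge\delta^{n-1/2}/j\qquad\text{for all }0<\delta\le1.$$
The left side is upper semicontinuous in $(s,y)$, and $K^j$ is bounded. So $K^j$ is compact.

If $(s,y)\in K^j$ and $|s-s_0|\le\delta$, then $(\ell_{s_0})_\#\mu_j$ gives mass at least $\delta^{n-1/2}/j$ to $\bar B(y,(j+1)\delta)$. At most $j\delta^{1/2-n}$ such balls can be disjoint. Summing over $O(1/\delta)$ values of $s_0$, we see that $K^j$ has upper Minkowski dimension at most $n+1/2$.

Let $2/s\in\mathcal X(\mu)$. For some $i$, the measure $\rho=(\ell_s)_\#\mu_i$ charges a bounded piece $\Sigma$ of a Lipschitz hypersurface. This piece meets $O(\delta^{1-n})$ cubes of a grid of diameter $\delta$. Those among them with mass less than $\delta^{n-1/2}$ have total mass $O(\delta^{1/2})$.

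By the Borel–Cantelli lemma, $\rho$-almost every $y\in\Sigma$ satisfies $\rho(\bar B(y,\delta))\ge\delta^{n-1/2}$ for all small dyadic $\delta$. For such $y$, the point $(s,y)$ belongs to $K^j$ for large $j$. Hence, for some $j$,
$$\mu\{z:(s,\ell_s(z))\in K^j\}>0. \tag{10}$$

Suppose that $\mathcal X(\mu)$ is not null. The left side of (10) is a Borel function of $s$, so for one value of $j$ it is positive on a set of positive measure. By Fubini's theorem, the line $s\mapsto(s,\ell_s(z))$ meets $K^j$ in positive length for a set of states $z=(x,v)$ of positive $\mu$-measure. Since $\mu$ is admissible, the directions $(1,x)$ of these lines have positive measure. This contradicts $(\mathrm K_{n+1})$.

**Proof of (b):** We take a high power of a counterexample and stack randomly translated copies of it along one new coordinate.

*Step 1: thin slices.* Let $K\subset\mathbb R\times\mathbb R^m$, with $m=N-1$, violate $(\mathrm K_N)$. After a translation, its first coordinate is at least $1$. Write $K_s$ for its slices. There is $a>0$ with
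$$\int|N_\delta(K_s)|\,ds\le|N_\delta(K)|\le C\delta^{2a}\qquad(0<\delta\le1).$$
Summing over dyadic $\delta$ shows that, for almost every $s$,
$$|N_\delta(K_s)|\le C_s\delta^a\qquad(0<\delta\le1). \tag{11}$$

For large $j$, consider the set of $(x,v)$ with $|x|,|v|\le j$ and $|\{s:v+sx\in K_s\}|\ge1/j$. It is compact, and it projects onto a set of values of $x$ of positive measure. Lift the uniform probability on that projection by a Borel selection. This gives a compactly supported probability $\sigma$ with bounded position density. By Fubini's theorem, there is a Borel set $S$ of positive measure on which (11) holds and $\sigma(\ell_s^{-1}K_s)>0$.

Choose an integer $J>8m/a^2$, and put
$$\varepsilon=\frac a{4m},\qquad\kappa=aJ-\frac1\varepsilon,\qquad L_s=(K_s)^J\subset\mathbb R^{mJ}.$$
Then $\kappa/2>\varepsilon mJ$. For $s\in S$, we have $|N_\delta(L_s)|\le C_s\delta^{aJ}$ and $\sigma^{\otimes J}(\ell_s^{-1}L_s)>0$.

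*Step 2: random translations.* For $h\in[0,1)$ and $l\ge1$, let $I_l(h)$ be the half-open dyadic interval of length $2^{-l}$ containing $h$. Let $I_l'(h)$ be the other half of its parent. Attach to the dyadic intervals independent vectors $\omega_I$, uniform in the unit ball of $\mathbb R^{mJ}$, and set
$$B(h)=\sum_{l\ge1}2^{-\varepsilon l}\omega_{I_l(h)}.$$
On a dyadic interval of length $2^{-l}$, the oscillation of $B$ is at most $C2^{-\varepsilon l}$. So its range is always covered by $C\delta^{-1/\varepsilon}$ balls of radius $\delta$, and
$$|N_\delta(L_s+B([0,1)))|\le C_s\delta^\kappa\qquad(s\in S,\ 0<\delta\le1). \tag{12}$$

For $s\in S$, $y\in\mathbb R^{mJ}$ and $h\in[0,1)$, define
$$D(s,y,h)=\inf_{l\ge1}\,2^{l/2}\operatorname{dist}\big(y+B(h),\ L_s+B(I_l'(h))\big).$$
This is jointly measurable in $(s,y,h)$ and the $\omega_I$, because $K$ is compact and $B$ is right continuous.

Fix $(s,y,h)$ and $l$, and condition on all the vectors except $\omega_{I_l(h)}$. The set $L_s+B(I_l'(h))$ is then determined, while $y+B(h)$ is uniform in a ball of radius $2^{-\varepsilon l}$. By (12), for $0<c\le1$,
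$$\mathbb P\big(D(s,y,h)<c\big)\le C_s\sum_{l\ge1}2^{\varepsilon lmJ}\big(c\,2^{-l/2}\big)^\kappa\le C_s'\,c^\kappa.$$
Thus $D(s,y,h)>0$ almost surely. By Fubini's theorem, we can fix $B$ so that for almost every $s\in S$ we have $D(s,\ell_s(z),h)>0$ for $\sigma^{\otimes J}\otimes dh$-almost every $(z,h)$.

*Step 3: the swarm.* Let $n=mJ+1$, and let $((x,v),h)$ have law $\sigma^{\otimes J}\otimes dh$. Let $\mu$ be the law of the state with position $(x,h)$ and velocity $(v+B(h),0)$. It has compact support and a bounded position density. The map $\ell_s$ sends this state to
$$(Y,sh),\qquad Y=\ell_s(x,v)+B(h).$$

For almost every $s\in S$, there is $c>0$ such that the conditions
$$\ell_s(x,v)\in L_s,\qquad D(s,\ell_s(x,v),h)\ge c$$
hold together with positive probability. Take two states satisfying them, with $h\ne h'$. Then $h'\in I_l'(h)$ for some $l$, so $|h-h'|\le2^{1-l}$ and $|Y-Y'|\ge c\,2^{-l/2}$. Therefore
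$$|sh-sh'|\le2s\,c^{-2}|Y-Y'|^2.$$
By Lemma 3.9, $(\ell_s)_\#\mu$ charges a d.c. hypersurface. By Lemma 3.5, $2/s\in\mathcal X(\mu)$ for almost every $s\in S$. $\square$

## 4 Examples

The following examples all use the cost (3).

**Regular velocity fields.** Let $\mu$ be admissible, with $v=V(x)$ for a locally Lipschitz field $V$, in any dimension. The Jacobian $\det(I+\frac T2DV(x))$ is a polynomial in $T$ that equals $1$ at $T=0$. So it vanishes on a set of positive measure for at most countably many $T$. At all other horizons, $(P_T)_\#\mu$ is absolutely continuous. For $V=0$ no horizon is exceptional, in agreement with [7]. The difficulty in Section 3 therefore comes from rough velocities.

**Every countable set occurs.** Given distinct horizons $T_j$, choose disjoint balls in the unit cube, with centers $a_j$ and radii at most $T_j$. Let $x$ be uniform in the cube. Set $v=-2(x-a_j)/T_j$ on the $j$-th ball and $v=0$ elsewhere. Then $(P_T)_\#\mu$ has an atom if $T=T_j$ for some $j$, and is absolutely continuous otherwise. Hence $\mathcal X(\mu)=\{T_j\}$.

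**Existence itself can fail.** Let $x$ be uniform in $[0,1)^2$, and let $\iota(x)\in[0,1]$ be obtained by interleaving the binary digits of its coordinates. Fix $T$ and set $v=\frac2T((\iota(x),0)-x)$. Then $(P_T)_\#\mu$ is uniform on $[0,1]\times\{0\}$. Let $\nu$ be uniform on $[0,1]\times\{-1,1\}$. The only optimal plan for the projected problem sends half of each point up and half down. Since $P_T$ is injective on a set of full $\mu$-measure, (4) has no solution.

**The position density is needed.** For a swarm at rest, it is enough that the position marginal charge no d.c. hypersurface. For a moving swarm this is not enough, even when $n=2$. Let $r_i=10^{-2^i}$, let $e_i$ be independent fair bits, and put
$$x=\sum_{l\ge1}r_{2l}\,(e_{2l},e_{2l-1}),\qquad v=\Big(2\sum_{l\ge1}r_{2l-1}e_{2l-1},\ 0\Big).$$
Fix $T$, and suppose that two sequences of bits first differ at a large index $i$. The first coordinates of their images under $P_T$ differ by at least $\frac12\min(1,T)\,r_i$. The second coordinates differ by at most $2r_i^2$. After fixing finitely many bits, Lemma 3.9 applies. Thus every $T>0$ is exceptional.

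However, the law of $x$ charges no d.c. curve. If it did, the curve would have a point of strict differentiability that is also a density point with respect to the cylinders fixing $e_1,\dots,e_{2l}$. For large $l$, the curve would meet all four subcylinders of the cylinder containing that point. This gives chords shrinking to the point with directions tending to both coordinate axes, which contradicts strict differentiability.

## 5 Conclusion

In dimension at most three, a swarm of double integrators with a position density and finite second moment has a unique optimal map to every equilibrium target of finite second moment, at all but countably many horizons. By Lemma 3.5, this map comes from a Euclidean transport problem in the position space, as it does in [7]. Countability fails from dimension six on. Well-posedness at almost every horizon in all dimensions is equivalent to the Kakeya conjectures $(\mathrm K_N)$ taken together.

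We have not decided whether countability holds for the double integrator in dimensions four and five. We also leave open the case of admissible measures for higher order systems with $(k-1)(n-1)>2$, such as minimum snap control in $\mathbb R^3$.
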